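# A Short Proof of the Reconstruction Guarantees for Linear-Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorems of Wang and Cortés on identifying a linear-threshold network by scalar optimization. The slack variables that model saturation in their estimator do nothing except delete rows from a linear regression. Once they are removed, a single inequality bounds the parameter error by the regression residual. It yields uniqueness of the minimizer, exact recovery from clean data, and an error linear in the measurement noise. Each row is deleted on at most two closed intervals of the scalar variable, which gives the correctness and the iteration count of the search. The argument uses neither duality nor fast matrix multiplication. It also provides an explicit error constant and a smaller operation count, and it allows any closed constraint set for the weights.

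**Index Terms:** Linear-threshold networks; system identification; least squares; bounded noise.

## I. Introduction

Linear-threshold networks describe populations of neurons whose input is clipped between zero and a saturation level [2], [3]. Fitting such a network to recordings would be a linear regression if one knew which measurements were saturated. However, saturation can be recognized only after the decay of the state has been subtracted, and the decay rate is unknown. Wang and Cortés [1] resolved this by searching over the decay rate alone. Our aim is to prove their guarantees with as little machinery as possible.

*Literature review:* The estimator, the rank condition and the search by domain partition are due to [1]. Its main results are Theorem 4.5 for clean data, which rests on Proposition 4.2, and Theorem 5.2 for noisy data. We know of no other proof of them.

The proofs in [1] carry along a slack vector whose dimension changes with the decay rate. The clean case goes through the KKT equations, a row reduction, and a comparison of two projectors. The noisy case is proved separately. It applies the rank condition twice more, and links the two applications by constructing an auxiliary feasible point and estimating its cost.

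The tools we use are classical. Giving an observation its own dummy variable is equivalent to deleting it [4]. Eliminating the linear variables of a least-squares problem is variable projection [5]. Checking each interval and each breakpoint is standard in segmented regression [6]. We retain from [1] the idea of comparing two fits on the rows that both regard as unsaturated; similar overlap arguments occur in robust regression [7]. For clean data with known decay rate and threshold, the saturated rows are also masked out in [8, Sec. III].

*Statement of contributions:* We prove the three results of [1] named above, treating clean and noisy data together. Removing the slack variables at the outset reduces the identification statements to one triangle inequality, Proposition 3.2. Constraints on the weights then require only a nearest-point comparison. One observation about intervals replaces the two separate counts of critical points, and Gram–Schmidt replaces fast matrix multiplication. No result from the literature is needed beyond elementary linear algebra.

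The shorter argument also proves more. With $N$ scalar equations, the operation count falls from $O(N^{3.34})$ to $O(N^3)$, and the iteration bound for clean data falls from $2N+1$ to $N$. The error constant is explicit, the constraint set need not be convex, and the threshold estimate receives an error bound.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and the same symbols for the induced matrix norms. The $i$th entry of $w$ is $w[i]$, its largest entry is $\operatorname{vmax}w$, and $[w]_0^s$ clips each entry to $[0,s]$. The $i$th coordinate vector is $e_i$, and $(a,b)$ is the column obtained by stacking $a$ on $b$. Finally, $\sigma(G)=\min_{\|w\|=1}\|Gw\|$.

## II. Problem Formulation

The network has state $x\in\mathbb R^n_{\ge0}$ and input $u\in\mathbb R^m$, with $m\le n$. It evolves by
$$
x^+=\alpha^\star x+[W_Dx+B_Du]_0^{s_D}, \tag{1}
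$$
where $\alpha^\star\in(0,1)$, $s_D>0$, and $W_D$ has zero diagonal. Each node thus has $p=n+m-1$ unknown weights. We list them node by node in $h^\star\in\mathbb R^{np}$. Prior information is given by a closed set $\mathcal K\ni h^\star$. In [1], $\mathcal K$ is either the whole space or the cone of sign constraints expressing Dale's law.

A set of $T_d$ samples $(x(k),u(k),x^+(k))$ gives $N=nT_d$ scalar equations, which we call *rows*. Stack the states in $\mathcal X,\mathcal X^+\in\mathbb R^N_{\ge0}$. Define $\mathcal P\in\mathbb R^{N\times np}$ as follows. The row for sample $k$ and node $j$ holds the entries of $(x(k),u(k))$ other than $x(k)[j]$ in the $j$th group of $p$ columns, and is zero elsewhere. Then
$$
z:=\mathcal X^+-\alpha^\star\mathcal X=[\mathcal Ph^\star]_0^{s_D}. \tag{2}
$$

Each state and input entry is measured with error at most a known $\bar\epsilon\ge0$. The arrays built from the measurements are $\mathcal X_\epsilon,\mathcal X^+_\epsilon,\mathcal P_\epsilon$. Clean data correspond to $\bar\epsilon=0$. For $\alpha\in[0,1]$, put
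$$
r(\alpha)=\mathcal X^+_\epsilon-\alpha\mathcal X_\epsilon,\qquad \delta(\alpha)=(1+\alpha)\bar\epsilon .
$$
By (2),
$$
\|r(\alpha)-z\|_\infty\le\delta(\alpha)+|\alpha-\alpha^\star|\,\|\mathcal X\|_\infty . \tag{3}
$$
Since $\mathcal X^+_\epsilon[i]+\bar\epsilon\ge0$, the values $\alpha\in[0,1]$ for which every entry of $r(\alpha)$ is at least $-\delta(\alpha)$ form the interval $[0,\alpha_{\max}]$, where
$$
\alpha_{\max}=\min\Big\{1,\ \min_{i:\,\mathcal X_\epsilon[i]>\bar\epsilon}\frac{\mathcal X^+_\epsilon[i]+\bar\epsilon}{\mathcal X_\epsilon[i]-\bar\epsilon}\Big\}. \tag{4}
$$
By (3) and $z\ge0$, this interval contains $\alpha^\star$.

We now recall the estimator of [1]. The rows suspected of upper and lower saturation are
$$
\begin{aligned}
\mathcal S(\alpha)&=\{i:\ r(\alpha)[i]\ge\operatorname{vmax}r(\alpha)-2\delta(\alpha)\},\\
\mathcal Z(\alpha)&=\{i:\ |r(\alpha)[i]|\le\delta(\alpha)\}.
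\end{aligned} \tag{5}
$$
Let $C(\alpha)$ have the columns $e_i$ for $i\in\mathcal S(\alpha)$ and $-e_i$ for $i\in\mathcal Z(\alpha)\setminus\mathcal S(\alpha)$. Let $\mathcal Q(\alpha)=[\,C(\alpha)\ \ {-\mathcal P_\epsilon}\,]$, and let $M(\alpha)$ be the orthogonal projector onto the orthogonal complement of its range. The estimate $\widehat\alpha$ is obtained by minimizing
$$
\mathcal J(\alpha)=\tfrac12\|M(\alpha)r(\alpha)\|^2 \tag{6}
$$
over $(0,\alpha_{\max}]$. The slack vector and the weights are then given by
$$
(\widehat v,\widehat h)\in\operatorname*{arg\,min}_{v,\ h\in\mathcal K}\ \|r(\widehat\alpha)+C(\widehat\alpha)v-\mathcal P_\epsilon h\|. \tag{7}
$$
The threshold estimate $\widehat s$ is the mean of $r(\widehat\alpha)[i]$ over $i\in\mathcal S(\widehat\alpha)$.

Call a row *deleted* at $\alpha$ if it lies in $\mathcal S(\alpha)\cup\mathcal Z(\alpha)$, and *kept* otherwise. The diagonal matrix $D(\alpha)=I-C(\alpha)C(\alpha)^\top$ has ones on the kept rows and zeros on the deleted rows. It is written $I-E(\alpha)^2$ in [1]. The richness of the data is measured by
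$$
\lambda(\alpha)=\sigma\big(D(\alpha^\star)D(\alpha)[\,\mathcal X_\epsilon\ \ \mathcal P_\epsilon\,]\big). \tag{8}
$$
Applying this matrix to $(0,h)$ shows that
$$
\|D(\alpha)\mathcal P_\epsilon h\|\ge\lambda(\alpha)\|h\|\quad\text{for all }h. \tag{9}
$$

**Assumption 1.** $\lambda(\alpha)>0$ for every $\alpha\in(0,\alpha_{\max}]$ with $\alpha\ne1$.

**Problem 1.** Under Assumption 1, establish the guarantees of [1, Theorems 4.5 and 5.2] for a search over the intervals on which $C(\alpha)$ is constant:

- **a.** The search minimizes (6).
- **b.** It takes $O(N^{3.34})$ operations and at most $3N+1$ iterations, or $2N+1$ for clean data.
- **c.** For clean data, $\alpha^\star$ and $h^\star$ are recovered exactly, and so is $s_D$ if some row reaches it. For noisy data with $\lambda(\widehat\alpha)\ge\lambda_{\min}>0$, the error in $(\widehat\alpha,\widehat h)$ is at most a constant times $\bar\epsilon$.

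**Remark 2.1** *(Agreement with the original formulation):* In [1], membership in $\mathcal Z(\alpha)$ means $r(\alpha)[i]=0$ for clean data and $r(\alpha)[i]\le\delta(\alpha)$ for noisy data. Definition (5) agrees with the first everywhere and with the second on $[0,\alpha_{\max}]$. Hence Assumption 1 follows from the rank assumption of [1]. The bound $\lambda(\widehat\alpha)\ge\lambda_{\min}$ is the eigenvalue hypothesis of [1, Theorem 5.2].

The formula printed there for $\alpha_{\max}$ also admits indices with $\mathcal X_\epsilon[i]<\bar\epsilon$. Any such index makes it nonpositive, so it agrees with (4) whenever it defines a nonempty domain. □

## III. Scalar Optimization as Row Deletion

This section removes the slack variables and proves the inequality behind all the identification statements. Define the residual on the kept rows by
$$
R(\alpha,h)=\|D(\alpha)(r(\alpha)-\mathcal P_\epsilon h)\|.
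$$

**Lemma 3.1** *(Slack variables delete rows):* For any $w$, the vector $M(\alpha)w$ is the shortest vector of the form $D(\alpha)(w-\mathcal P_\epsilon h)$. In particular,
$$
\mathcal J(\alpha)=\tfrac12\min_hR(\alpha,h)^2. \tag{10}
$$
The vectors $\widehat h$ in (7) are exactly the minimizers of $R(\widehat\alpha,\cdot)$ over $\mathcal K$.

*Proof:* For any $y$, each coordinate of $v$ moves one deleted entry of $y+Cv$ and nothing else. The best choice, $v=-C^\top y$, sets those entries to zero and leaves $Dy$. Now $Mw$ is the shortest vector of the form $w-\mathcal P_\epsilon h+Cv$. Minimize over $v$ first, both here and in (7). ∎

**Proposition 3.2** *(The residual controls the parameter error):* Let $\gamma=\sqrt N\,(2+\|[\,W_D\ \ B_D\,]\|_\infty)$. Then $R(\alpha^\star,h^\star)\le\gamma\bar\epsilon$, and for all $\alpha\in[0,1]$ and all $h$,
$$
\lambda(\alpha)\,\|(\alpha-\alpha^\star,\ h-h^\star)\|\le R(\alpha,h)+\gamma\bar\epsilon . \tag{11}
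$$

*Proof:* Write $\delta=\delta(\alpha^\star)\le2\bar\epsilon$. By (2) and (3), the entries of $r(\alpha^\star)$ lie in $[-\delta,s_D+\delta]$. By (5), a row $i$ kept at $\alpha^\star$ therefore satisfies
$$
\delta<r(\alpha^\star)[i]<s_D-\delta . \tag{12}
$$
Using (3) again gives $0<z[i]<s_D$, so the row is unsaturated and $z[i]=(\mathcal Ph^\star)[i]$. Consequently,
$$
|(r(\alpha^\star)-\mathcal P_\epsilon h^\star)[i]|\le\delta+|((\mathcal P-\mathcal P_\epsilon)h^\star)[i]|\le\gamma\bar\epsilon/\sqrt N .
$$
Summing squares proves the first claim. For the second, multiply the identity
$$
[\,\mathcal X_\epsilon\ \ \mathcal P_\epsilon\,](\alpha-\alpha^\star,\ h-h^\star)=(r(\alpha^\star)-\mathcal P_\epsilon h^\star)-(r(\alpha)-\mathcal P_\epsilon h)
$$
by $D(\alpha^\star)D(\alpha)$. Deleting further rows cannot increase a norm, so the two terms on the right then have norms at most $R(\alpha^\star,h^\star)$ and $R(\alpha,h)$. Apply (8) on the left. ∎

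## IV. Identification of the Network Model

We first draw the consequences of (11) for clean data. We then analyze the search for an arbitrary noise level.

### A. Validity of the scalar problem

**Proposition 4.1** *(Exactness for clean data):* Suppose $\bar\epsilon=0$ and Assumption 1 holds.

- **a.** *[Invertibility]* $\mathcal Q(\alpha)$ has full column rank whenever $\lambda(\alpha)>0$.
- **b.** *[Uniqueness]* $\mathcal J(\alpha^\star)=0$, and $\mathcal J(\alpha)\ge\frac12\lambda(\alpha)^2(\alpha-\alpha^\star)^2$ for all $\alpha\in[0,1]$.
- **c.** *[Recovery]* With $\mathcal Q=\mathcal Q(\alpha^\star)$ and $v^\star=C(\alpha^\star)^\top(\mathcal Ph^\star-z)$, we have $v^\star\ge0$, $z+\mathcal Q\,(v^\star,h^\star)=0$, and
$$
(v^\star,h^\star)=-(\mathcal Q^\top\mathcal Q)^{-1}\mathcal Q^\top z. \tag{13}
$$

*Proof:* **a.** If $Cv=\mathcal Ph$, then $D\mathcal Ph=0$. So $h=0$ by (9), and then $v=0$.

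**b.** Combine (10) with Proposition 3.2 at $\bar\epsilon=0$.

**c.** The vector $z+\mathcal Q\,(v^\star,h^\star)=D(\alpha^\star)(z-\mathcal Ph^\star)$ has norm $R(\alpha^\star,h^\star)=0$. With part **a**, this gives (13). Since $\lambda(\alpha^\star)>0$, some row is kept, so $\operatorname{vmax}z>0$. On $\mathcal S(\alpha^\star)$ we thus have $z[i]>0$, which forces $(\mathcal Ph^\star)[i]\ge z[i]$. On $\mathcal Z(\alpha^\star)$ we have $(\mathcal Ph^\star)[i]\le0=z[i]$. Hence $v^\star\ge0$. ∎

This contains [1, Proposition 4.2], where $\lambda>0$ is assumed on all of $(0,1)$. Its assertion about the KKT equations holds because a feasible point with zero residual satisfies them with zero multiplier.

### B. Algorithm for the scalar problem

**Lemma 4.2** *(Partition of the domain):* There are points $0=\psi_0<\dots<\psi_L=\alpha_{\max}$, computable in $O(N^2)$ operations, with the following properties.

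- **a.** *[Cells]* The sets $\mathcal S$ and $\mathcal Z$ are constant on each cell $(\psi_\ell,\psi_{\ell+1})$. A row that belongs to one of them on a cell also belongs to it at both ends of the cell.
- **b.** *[Count]* $L\le3N+1$, and $L\le N$ if $\bar\epsilon=0$.

*Proof:* Work on $[0,\alpha_{\max}]$. The condition $i\in\mathcal S(\alpha)$ consists of the $N$ affine inequalities
$$
r(\alpha)[i]+2\delta(\alpha)\ge r(\alpha)[j],\qquad j=1,\dots,N.
$$
The condition $i\in\mathcal Z(\alpha)$ is the single affine inequality $r(\alpha)[i]\le\delta(\alpha)$. Each condition therefore holds on a closed interval, possibly empty, which can be found in $O(N)$ operations. Let the $\psi_\ell$ be the sorted endpoints of these intervals, together with $0$ and $\alpha_{\max}$. This proves **a**.

Inside $(0,\alpha_{\max})$, the first interval has at most two endpoints and the second at most one. Thus $L\le3N+1$.

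Now let $\bar\epsilon=0$. A nonnegative affine function that vanishes in the interior of an interval vanishes throughout it. Applied to $r[i]$, this shows that $\mathcal Z$ contributes no interior endpoint. Applied locally to $\operatorname{vmax}r-r[i]$, it shows that $\mathcal S$ contributes only corners of $\operatorname{vmax}r$. A maximum of $N$ affine functions has at most $N-1$ corners, so $L\le N$. ∎

The domain in (6) is open at $0$, and with noise its infimum may be approached only as $\alpha\downarrow0$ (Section VI-A). To cover this case too, from now on we give $\mathcal S(0)$ and $\mathcal Z(0)$ their values on the first cell. Then $\mathcal J(0)=\lim_{\alpha\downarrow0}\mathcal J(\alpha)$. Lemma 4.2 remains true, and the rows of $\mathcal S(0)$ still satisfy the inequality in (5). Section III also remains valid, because its proofs do not depend on which rows are deleted at $\alpha\ne\alpha^\star$.

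> **Algorithm 1** (the domain partition search of [1])
>
> 1. Compute $\psi_0,\dots,\psi_L$.
> 2. For $\ell=0,\dots,L-1$:
>    - Form the convex quadratic $q_\ell(\alpha)=\frac12\|M_\ell\,r(\alpha)\|^2$, where $M_\ell=M\big(\frac{\psi_\ell+\psi_{\ell+1}}2\big)$.
>    - Let $a_\ell$ be its largest minimizer on $[\psi_\ell,\psi_{\ell+1}]$.
>    - Evaluate $\mathcal J$ at the candidates $a_\ell$ and $\psi_{\ell+1}$.
> 3. Return a candidate $\widehat\alpha$ of least value. In a tie, take the smallest positive one.

This is Algorithm 1 of [1] when $\bar\epsilon=0$ and Algorithm 2 of [1] otherwise. We list the critical points in advance, close the cells so that each minimum exists, and specify how ties are broken.

**Theorem 4.3** *(Guarantees for Algorithm 1):* Let Assumption 1 hold.

- **a.** *[Minimizer]* $\widehat\alpha$ minimizes $\mathcal J$ over $[0,\alpha_{\max}]$. If $\mathcal J$ has a minimizer over $(0,\alpha_{\max}]$, then $\widehat\alpha$ is one.
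- **b.** *[Complexity]* There are at most $3N+1$ iterations, and at most $N$ if $\bar\epsilon=0$. The number of arithmetic operations is $O(n^2N^2)$, and hence $O(N^3)$.
- **c.** *[Identification]* If $\bar\epsilon=0$, then $\widehat\alpha=\alpha^\star$, and (13) is the unique solution of (7). Moreover, $\widehat s=\operatorname{vmax}z$, which equals $s_D$ if some entry of $\mathcal Ph^\star$ is at least $s_D$.

*Proof:* **a.** By Lemma 4.2a, passing from a cell to one of its ends can only delete more rows. By Lemma 3.1, it follows that $\mathcal J\le q_\ell$ on the closed cell. So for $\alpha$ in the open cell, and also for $\alpha=0$ when $\ell=0$,
$$
\mathcal J(\alpha)=q_\ell(\alpha)\ge q_\ell(a_\ell)\ge\mathcal J(a_\ell). \tag{14}
$$
Every other point of $[0,\alpha_{\max}]$ is itself a candidate. This proves the first claim.

By continuity at $0$, a minimizer $\alpha$ over $(0,\alpha_{\max}]$ also minimizes over $[0,\alpha_{\max}]$. Either it is a candidate, or equality holds in (14) and $a_\ell\ge\alpha$ is an optimal candidate. In both cases there is a positive optimal candidate, so $\widehat\alpha>0$.

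**b.** The iteration bounds are Lemma 4.2b. An iteration needs the vectors $M\mathcal X_\epsilon^+$ and $M\mathcal X_\epsilon$ for at most three sets of deleted rows. By Lemma 3.1, these are residuals of regressions on $D\mathcal P_\epsilon$. When its rows are grouped by node, this matrix is block diagonal with $n$ blocks of size $T_d\times p$. Gram–Schmidt on the blocks, discarding dependent columns, gives the residuals in $O(nT_dp^2+N)=O(n^2N)$ operations, since $p<2n$.

The total cost is therefore $O(n^2N^2)$. Finally, the matrix in (8) has full column rank at $\alpha^\star$, so $N\ge np+1\ge n^2/2$.

**c.** By Proposition 4.1b, the zeros of $\mathcal J$ in $(0,\alpha_{\max}]$ are $\alpha^\star$ and possibly $1$. The point $\alpha^\star$ is a candidate. Indeed, either it is some $\psi_{\ell+1}$, or it is the only zero of the convex function $q_\ell$ in an open cell, in which case $a_\ell=\alpha^\star$. The tie rule therefore returns $\alpha^\star$.

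By Proposition 4.1, $(v^\star,h^\star)$ is the only point with zero residual in (7), and it is feasible. The statement about $\widehat s$ follows from (5) and (2). ∎

## V. Effect of Measurement Noise

Parts **a** and **b** of Theorem 4.3 already cover noisy data. Only the error bound remains, and it also follows from (11).

**Theorem 5.1** *(Linear error bound):* Let Assumption 1 hold, and suppose the output of Algorithm 1 satisfies $\lambda(\widehat\alpha)\ge\lambda_{\min}>0$. Define
$$
\zeta=\frac{2\gamma}{\lambda_{\min}}\left(1+\frac{\|\mathcal P\|+s_D\sqrt{Np}}{\lambda_{\min}}\right).
$$

- **a.** *[Decay rate and weights]* Problem (7) has a solution, and every solution satisfies
$$
\|(\widehat\alpha-\alpha^\star,\ \widehat h-h^\star)\|\le\zeta\bar\epsilon .
$$
- **b.** *[Threshold]* $|\widehat s-\operatorname{vmax}z|\le(6+\zeta\|\mathcal X\|_\infty)\bar\epsilon$. If some entry of $\mathcal Ph^\star$ is at least $s_D$, this is a bound on $|\widehat s-s_D|$.

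*Proof:* **a.** Let $\widetilde h$ minimize $R(\widehat\alpha,\cdot)$ without constraints. Since $\mathcal J(\widehat\alpha)\le\mathcal J(\alpha^\star)$, equation (10) gives $R(\widehat\alpha,\widetilde h)\le R(\alpha^\star,h^\star)\le\gamma\bar\epsilon$. By (11),
$$
\|(\widehat\alpha-\alpha^\star,\ \widetilde h-h^\star)\|\le2\gamma\bar\epsilon/\lambda_{\min}. \tag{15}
$$

Put $G=D(\widehat\alpha)\mathcal P_\epsilon$. The least-squares residual is orthogonal to the range of $G$, so
$$
R(\widehat\alpha,h)^2=R(\widehat\alpha,\widetilde h)^2+\|G(h-\widetilde h)\|^2 .
$$
Thus (7) asks for a point of $\mathcal K$ nearest to $\widetilde h$ with respect to $\|G\cdot\|$, which is a norm by (9). Such a point exists because $\mathcal K$ is closed and nonempty. Since $h^\star\in\mathcal K$,
$$
\lambda_{\min}\|\widehat h-\widetilde h\|\le\|G(\widehat h-\widetilde h)\|\le\|G(h^\star-\widetilde h)\|\le\|\mathcal P_\epsilon\|\,\|h^\star-\widetilde h\|. \tag{16}
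$$

Because $\lambda(\widehat\alpha)>0$, some row is kept at $\alpha^\star$, and (12) gives $\bar\epsilon<s_D$. The matrix $\mathcal P_\epsilon-\mathcal P$ has at most $Np$ nonzero entries, each of size at most $\bar\epsilon$. Hence $\|\mathcal P_\epsilon\|\le\|\mathcal P\|+s_D\sqrt{Np}$. Now (15), (16) and the triangle inequality prove the claim.

**b.** By (5), $\widehat s$ is within $2\delta(\widehat\alpha)$ of $\operatorname{vmax}r(\widehat\alpha)$. By (3), the latter is within $\delta(\widehat\alpha)+|\widehat\alpha-\alpha^\star|\|\mathcal X\|_\infty$ of $\operatorname{vmax}z$. Use $\delta(\widehat\alpha)\le2\bar\epsilon$ and part **a**. ∎

Theorems 4.3 and 5.1 together solve Problem 1.

**Remark 5.2** *(Scope of the bound):* The constant $\zeta$ depends only on the true system, the clean samples and $\lambda_{\min}$. It is the same for all noise levels and noise realizations that satisfy the hypothesis. Convexity of $\mathcal K$ was not used, so the bound also covers sparsity constraints and Dale's law with unknown signs. As in [1], the operation count concerns the search for $\widehat\alpha$. The cost of solving (7) depends on $\mathcal K$. □

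## VI. Examples

Two examples with $n=m=1$, $B_D=1$ and $\mathcal K=\mathbb R$ explain our treatment of the endpoints.

### A. The infimum need not be attained

Take $s_D=4$ and $\alpha^\star=\bar\epsilon\in(0,0.1]$. Use the samples $(x,u)=(1,2),(1,3),(1,4)$. Suppose $x$ and $u$ are measured exactly, while $x^+$ is measured as $2,3,4$.

Then $\alpha_{\max}=1$, and for every $\alpha\in[0,1]$ only the third row is deleted. The kept rows of $[\,\mathcal X_\epsilon\ \ \mathcal P_\epsilon\,]$ are independent, so $\lambda$ is a positive constant. By (10), $\mathcal J(\alpha)=\alpha^2/26$, which has no minimizer on $(0,1]$. The existence proviso in Theorem 4.3a is therefore necessary, and it must also be read into [1, Theorem 5.2a]. Theorem 5.1 still applies: the output is $(\widehat\alpha,\widehat h)=(0,1)$, whose error is exactly $\bar\epsilon$.

### B. The right endpoint can tie

Take clean data with $\alpha^\star=\frac12$, $s_D=3$ and $(x,u)=(0,1),(2,2),(4,3)$. Then $\alpha_{\max}=1$ and $r(\alpha)[i]=1+(1-\alpha)\mathcal X[i]$. For $\alpha<1$ only the third row is deleted, and Assumption 1 holds. At $\alpha=1$ all rows are deleted, so $\mathcal J(1)=0=\mathcal J(\alpha^\star)$. The tie rule discards this extra zero.

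## VII. Conclusions

The estimator of Wang and Cortés is a least-squares fit on a set of rows that depends on one scalar. At the true decay rate the kept rows are unsaturated, so comparing two residuals on their common rows gives both exact recovery and robustness. The rows are deleted on closed intervals, so a linear number of small regressions finds the global minimum. These two facts, with a nearest-point comparison for the constraints, prove the guarantees of [1] for both algorithms.
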